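# A short proof of the greedy guarantees for metapopulation vaccine allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributing a limited vaccine supply among subpopulations amounts to maximizing a function $g:\mathbb{Z}_+^K\to\mathbb{R}$ under a budget $\|\mathbf{x}\|_1\le D$. Keithley, Choudhuri, Adhikari, and Pemmaraju bound the performance of greedy algorithms for this problem in terms of the submodularity ratio $\alpha$ of $g$. We give a short, self-contained proof of their main theorem for every monotone $g$ with $g(\mathbf{0})\ge 0$. Among the three largest coordinates of an optimal allocation, we discard the one whose removal loses the least value and start the greedy algorithm from the other two. The discarded coordinate leaves enough spare budget for the textbook greedy analysis, and the other two pay for its loss. The proof also gives slightly more than the original statement. Enumerating two subpopulations, rather than three, already achieves the factor $1-e^{-\alpha}$, and the factor for SingletonGreedy improves from $\frac{\alpha}{2}(1-e^{-\alpha})$ to $\frac12(1-e^{-\alpha})$.

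## Author summary

A greedy planner repeatedly sends the vaccine shipment with the greatest benefit per dose. Such a planner is hard to analyze because a valuable shipment may stop fitting in the budget partway through the run. We show that the analysis need not determine when, or whether, this happens. One choice, made from the optimal allocation before the run begins, removes the difficulty. We assume throughout that benefits are non-negative and that additional vaccine never reduces them.

## Introduction

Keithley et al. [1] model vaccine allocation as budgeted maximization over the integer lattice. Their objectives need not be submodular, so their guarantees depend on the ratios $\alpha$ and $\beta$ of Qian et al. [2], which measure how nearly a function has diminishing returns. Their main theorem [1, Theorem 9] states that, for a monotone objective, 3-EnumGreedy achieves the factor $1-e^{-\alpha}$ and SingletonGreedy achieves $\frac{\alpha}{2}(1-e^{-\alpha})$. A companion result [1, Theorem 10] gives $1-e^{-\beta}$ for UnitGreedy.

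These results descend from work on submodular functions, for which $\alpha=1$. The basic greedy analysis is due to Nemhauser, Wolsey, and Fisher [3]. Khuller, Moss, and Naor [4] and Sviridenko [5] handled unequal costs by enumerating three elements, and Soma et al. [6] carried this approach to the lattice. Feldman, Nutov, and Shoham [7] and, independently, Kulik, Schwartz, and Shachnai [8] showed that two elements suffice for set functions. The argument of [7] is the simplest that we know of, and recent work continues to build on it [9,10].

All of these enumeration analyses first choose a valuable starting set, or *seed*, and afterwards identify an element to give up. We choose the two together, from the three largest coordinates of an optimal solution. For monotone $g$ with $g(\mathbf{0})\ge0$, this gives a proof that **i)** never examines a rejected move, **ii)** needs neither a most valuable pair nor a greedy ordering of the optimum, and **iii)** treats all $\alpha\in[0,1]$ at once.

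Two ingredients are borrowed. Comparing the greedy solution with the optimum minus one element, and charging that element to a seed of size two, both come from [7,8]. Our Lemma 3 is a version of [7, Lemma 5] with a target fixed in advance. Our contribution is the joint choice of seed and target, together with the observation that the charging works for every $\alpha$.

## Materials and methods

### Background

**Notation.** Let $K$ and $D$ be positive integers, and let $\mathbf{e}_k$ be the $k$th unit vector of $\mathbb{Z}_+^K$. Inequalities between vectors, and the positive part $\mathbf{v}^+$, are taken coordinatewise. Throughout, $g:\mathbb{Z}_+^K\to\mathbb{R}$ is monotone (non-decreasing) and $g(\mathbf{0})\ge0$. We write
$$g(\mathbf{v}\mid\mathbf{u})=g(\mathbf{u}+\mathbf{v})-g(\mathbf{u}).$$
The objectives in [1] have $g(\mathbf{0})=0$ by definition. Some such normalization is necessary, since subtracting a constant from $g$ can make the optimum negative without changing the algorithms or the ratios below.

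**Definition 1 (Submodularity ratios [2]).** The *DR-submodularity ratio* $\beta$ is the largest number in $[0,1]$ such that $g(\mathbf{e}_k\mid\mathbf{u})\ge\beta\, g(\mathbf{e}_k\mid\mathbf{v})$ for all $k$ and all $\mathbf{u}\le\mathbf{v}$. The *submodularity ratio* $\alpha$ is defined in the same way, with the inequality required only when $u_k=v_k$.

These are the ratios of [1, Definitions 7 and 8], written without division. Summing the inequality for $\alpha$ over $s$ consecutive unit steps in coordinate $k$ gives
$$g(s\mathbf{e}_k\mid\mathbf{u})\ge\alpha\, g(s\mathbf{e}_k\mid\mathbf{v})\qquad\text{whenever }\mathbf{u}\le\mathbf{v}\text{ and }u_k=v_k. \tag{1}$$

### Problem formulation

An allocation $\mathbf{x}\in\mathbb{Z}_+^K$ is *feasible* if $\|\mathbf{x}\|_1\le D$ and $\mathbf{x}\le\mathbf{c}$, where $\mathbf{c}\in\mathbb{Z}_+^K$ is a given vector of capacities. We denote an optimal feasible allocation by $\mathbf{x}^*$ and its value by $OPT$.

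Taking every $c_k=D$ gives the problem with the budget constraint alone. In the vaccine problems of [1], $c_k$ is the number of bundles that covers subpopulation $k$. Further bundles have no effect there, so the capacities do not change $OPT$.

### Greedy algorithm descriptions

A *move* at $\mathbf{x}$ adds $s\mathbf{e}_k$ for some $k$ and some integer $s\ge1$. Its *size* is $s$ and its *density* is $g(s\mathbf{e}_k\mid\mathbf{x})/s$. It is *feasible* if $\mathbf{x}+s\mathbf{e}_k$ is feasible.

LatticeGreedySubroutine starts from a feasible seed $\mathbf{y}$ and repeatedly makes a feasible move of maximum density, breaking ties arbitrarily. When no feasible move remains, it returns its allocation, which we call $G(\mathbf{y})$.

The pseudocode in [1, Algorithm 1] implements this rule with a list of moves, deleting a move only when it violates a capacity or the budget. The allocation only grows, so a deleted move never becomes feasible again. The list therefore always contains every feasible move, and the two descriptions agree.

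We analyze three algorithms.

1. **$\ell$-EnumGreedy** returns the best $G(\mathbf{y})$ over all feasible seeds $\mathbf{y}$ with at most $\ell$ nonzero coordinates.
2. **SingletonGreedy** returns the best of $G(\mathbf{0})$ and the $K$ allocations $\min(D,c_k)\,\mathbf{e}_k$.
3. **UnitGreedy** starts from $\mathbf{0}$ and, $D$ times, adds a unit vector of maximum marginal gain. As in [1], it ignores capacities.

### Approximation guarantees

**Guarantees for EnumGreedy and SingletonGreedy.** The following theorem contains [1, Theorem 9]: take $\ell=3$ in (a), and use $\alpha\le1$ in (b).

**Theorem 2.** *Let $g:\mathbb{Z}_+^K\to\mathbb{R}$ be monotone, with $g(\mathbf{0})\ge0$ and submodularity ratio $\alpha$.*

*(a) For every $\ell\ge2$, the output $\hat{\mathbf{x}}$ of $\ell$-EnumGreedy satisfies $g(\hat{\mathbf{x}})\ge(1-e^{-\alpha})\,OPT$.*

*(b) The output $\hat{\mathbf{x}}$ of SingletonGreedy satisfies $g(\hat{\mathbf{x}})\ge\frac12(1-e^{-\alpha})\,OPT$.*

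Both parts use one lemma, which says that the usual greedy bound holds against any target that leaves enough spare budget.

**Lemma 3.** *If $\mathbf{y}\le\mathbf{z}$ are feasible and $\|\mathbf{z}\|_1+\|\mathbf{z}-\mathbf{y}\|_\infty\le D$, then*
$$g(G(\mathbf{y}))\ge(1-e^{-\alpha})\,g(\mathbf{z})+e^{-\alpha}g(\mathbf{y}).$$

**Proof of Lemma 3.** We may assume that the gap $h(\mathbf{x})=g(\mathbf{z})-g(\mathbf{x})$ stays positive throughout the run, since otherwise monotonicity gives the claim. Let $B=\|\mathbf{z}-\mathbf{y}\|_1$.

Consider an allocation $\mathbf{x}$ of the run with $\|\mathbf{x}\|_1\le\|\mathbf{z}\|_1$, and put $\mathbf{d}=(\mathbf{z}-\mathbf{x})^+$. Then $\mathbf{0}\ne\mathbf{d}\le\mathbf{z}-\mathbf{y}$, so by hypothesis every nonzero $d_k\mathbf{e}_k$ is a feasible move. The algorithm therefore makes another move, say of size $s$ and density $\rho$. Adding the vectors $d_k\mathbf{e}_k$ to $\mathbf{x}$ one at a time and applying Eq 1 to each, we get
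$$\alpha\,h(\mathbf{x})\le\alpha\,g(\mathbf{d}\mid\mathbf{x})\le\sum_k g(d_k\mathbf{e}_k\mid\mathbf{x})\le\rho\sum_k d_k\le\rho B.$$
The move lowers the gap by $\rho s$, and so multiplies it by at most $1-\alpha s/B\le e^{-\alpha s/B}$.

Such moves continue until $\|\mathbf{x}\|_1>\|\mathbf{z}\|_1$, so their sizes sum to more than $B$. Later moves cannot increase the gap. Hence $h(G(\mathbf{y}))\le e^{-\alpha}h(\mathbf{y})$, which is the claim. □

**Proof of Theorem 2.** Call $\mathbf{b}_k=x_k^*\mathbf{e}_k$ the $k$th *block* of $\mathbf{x}^*$, and let $L_k=OPT-g(\mathbf{x}^*-\mathbf{b}_k)\ge0$ be the loss from removing it. Eq 1 with $\mathbf{v}=\mathbf{x}^*-\mathbf{b}_k$ gives
$$g(\mathbf{b}_k\mid\mathbf{u})\ge\alpha L_k\qquad\text{for all }\mathbf{0}\le\mathbf{u}\le\mathbf{x}^*-\mathbf{b}_k. \tag{2}$$

**(a)** If $K\le2$, then $\mathbf{x}^*$ is itself a seed. Otherwise, take three largest coordinates of $\mathbf{x}^*$ and name them $i,j,r$ so that $L_r\le L_i$ and $L_r\le L_j$. Put
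$$\mathbf{y}=\mathbf{b}_i+\mathbf{b}_j,\qquad\mathbf{z}=\mathbf{x}^*-\mathbf{b}_r.$$
Every coordinate of $\mathbf{z}-\mathbf{y}$ is at most $x_r^*\le D-\|\mathbf{z}\|_1$, so Lemma 3 applies. By Eq 2,
$$g(\mathbf{y})\ge g(\mathbf{b}_i\mid\mathbf{0})+g(\mathbf{b}_j\mid\mathbf{b}_i)\ge2\alpha L_r\ge(e^\alpha-1)L_r,$$
where $e^\alpha\le1+2\alpha$ holds on $[0,1]$ by convexity and $e<3$. Therefore
$$g(\hat{\mathbf{x}})\ge(1-e^{-\alpha})(OPT-L_r)+e^{-\alpha}(e^\alpha-1)L_r=(1-e^{-\alpha})\,OPT.$$

**(b)** Let $r$ index a largest coordinate of $\mathbf{x}^*$. Lemma 3 with $\mathbf{y}=\mathbf{0}$ and $\mathbf{z}=\mathbf{x}^*-\mathbf{b}_r$ gives
$$g(\hat{\mathbf{x}})\ge(1-e^{-\alpha})(OPT-L_r).$$
The $r$th singleton candidate is at least $\mathbf{b}_r$, so Eq 2 gives
$$g(\hat{\mathbf{x}})\ge g(\mathbf{b}_r)\ge\alpha L_r\ge(1-e^{-\alpha})L_r.$$
Adding the two inequalities completes the proof. □

**Guarantee for UnitGreedy.** For completeness we also prove [1, Theorem 10]. Unit moves always fit, so nothing has to be discarded, and the argument is the classical one of [3].

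**Theorem 4.** *Let $g:\mathbb{Z}_+^K\to\mathbb{R}$ be monotone, with $g(\mathbf{0})\ge0$ and DR-submodularity ratio $\beta$. The output $\hat{\mathbf{x}}$ of UnitGreedy satisfies $g(\hat{\mathbf{x}})\ge(1-e^{-\beta})\,OPT$.*

**Proof.** Let $\rho$ be the gain of the step taken at $\mathbf{x}$. The vector $\mathbf{d}=(\mathbf{x}^*-\mathbf{x})^+$ is a sum of at most $D$ unit vectors. Adding them one at a time and applying Definition 1 gives
$$\beta\,(OPT-g(\mathbf{x}))\le\beta\,g(\mathbf{d}\mid\mathbf{x})\le D\rho.$$
After $D$ steps, $OPT-g(\hat{\mathbf{x}})\le(1-\beta/D)^D\,(OPT-g(\mathbf{0}))\le e^{-\beta}\,OPT$. □

## Results

### Unequal costs

The proof of Theorem 2 does not use the fact that all bundles cost the same. Given prices $p_k>0$, read $\|\mathbf{v}\|_1$ as $\sum_k p_kv_k$ and $\|\mathbf{v}\|_\infty$ as $\max_k p_kv_k$. Give the move $s\mathbf{e}_k$ size $p_ks$, measure density per unit of size, and rank blocks by $p_kx_k^*$. The $k$th singleton candidate becomes the largest feasible multiple of $\mathbf{e}_k$.

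Lemma 3 and Theorem 2 then hold with the same proofs, with $p_kd_k$ in place of $d_k$ in the sum $\rho\sum_k d_k$. For a non-negative monotone submodular set function $f$, take every $c_k=1$ and $g(\mathbf{x})=f(\operatorname{supp}\mathbf{x})$, so that $\alpha=1$. Part (a) is then the two-element theorem of [7,8], which lets us compare the arguments on the same statement.

### Comparison with earlier proofs

The proof of [1, Theorem 9] appears in a supplement that we have not examined. We compare instead with the two-element analyses, which cover only submodular set functions (Table 1).

**Table 1. Proofs that a seed of size two suffices.** Trivial cases, such as a very small optimum or a run that has already reached its target, are not counted.

| | Feldman et al. [7, Lemmas 4–6] | Kulik et al. [8, Sections 2–3] | This paper |
|---|---|---|---|
| Seed | Most valuable pair in the optimum | First two elements in a greedy ordering of the optimum | Two of the three largest blocks |
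| Element given up | First one that stops fitting during the run | Costliest one outside the seed | The remaining one of the three |
| Case analysis | Two cases in each of two lemmas | Three cases | None |
| Further tools | Residual instance, exchange of pairs | Residual instance, differential comparison, log-sum inequality | None |

In [7], the element to be given up depends on the run, and hence on the seed. The seed must therefore be able to pay for any element of the optimum, and the proof must also allow for runs in which no element stops fitting. In our proof the discarded block is known before the run starts. The seed has to pay for that block alone, and it does so because each of its two blocks has at least as large a loss.

## Discussion

The main theorem of [1] follows from the standard greedy recurrence and one choice among three coordinates. The argument covers every $\alpha$ because the loss $L_r$ is removed from the target before the factor $1-e^{-\alpha}$ is applied. Subtracting $L_r$ afterwards would require $2\alpha e^{-\alpha}\ge1$, which is false, and even the three-block condition $3\alpha e^{-\alpha}\ge1$ fails for small $\alpha$. As a by-product, the number of seeds needed falls from $O(K^3D^3)$ to $O(K^2D^2)$.

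We have not tried to optimize the constant in Theorem 2(b). At $\alpha=1$ it is the classical constant of [4]. For submodular set functions, Baliga, Xie, and Byju [11] determine the exact ratio, approximately $0.42944$, by a computer-assisted argument. Finally, as in [1], applying these guarantees to a particular disease model requires its objective to be monotone and requires a lower bound on its submodularity ratio. We do not address those modeling questions.

## References

1. Keithley J, Choudhuri A, Adhikari B, Pemmaraju SV. Analyzing greedy vaccine allocation algorithms for metapopulation disease models. PLoS Comput Biol. 2025;21(7):e1012539.
2. Qian C, Zhang Y, Tang K, Yao X. On multiset selection with size constraints. In: Proceedings of the AAAI Conference on Artificial Intelligence. 2018.
3. Nemhauser GL, Wolsey LA, Fisher ML. An analysis of approximations for maximizing submodular set functions–I. Math Program. 1978;14(1):265–94.
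4. Khuller S, Moss A, Naor J. The budgeted maximum coverage problem. Inf Process Lett. 1999;70(1):39–45.
5. Sviridenko M. A note on maximizing a submodular set function subject to a knapsack constraint. Oper Res Lett. 2004;32(1):41–3.
6. Soma T, Kakimura N, Inaba K, Kawarabayashi K. Optimal budget allocation: theoretical guarantee and efficient algorithm. In: Proceedings of the 31st International Conference on Machine Learning. 2014. p. 351–9.
7. Feldman M, Nutov Z, Shoham E. Practical budgeted submodular maximization. Algorithmica. 2023. Lemma numbers refer to arXiv:2007.04937.
8. Kulik A, Schwartz R, Shachnai H. A refined analysis of submodular greedy. Oper Res Lett. 2021;49(4):507–14. arXiv:2102.12879.
9. Zadicario R, Milo T. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951. 2026.
10. Jiang Z, Chen S, Zhang H, Yang W, Chen S. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633. 2026.
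11. Baliga K, Xie A, Byju A. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575. 2026.
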